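# Callback Typestates with Pending Requests: A Tree-Width Dichotomy for Learning under Definable Schedules, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

An interface that answers each request with a later callback has infinitely many states, because any number of requests may be pending. Learning tools cope by restricting the client, typically to one pending request. We determine which restrictions permit efficient learning. Our interfaces are deterministic, with finite control and one message per pending request, and their alphabets are part of the input. A *discipline* is a set of schedules of requests and callbacks, among which the learner may choose.

For every MSO-definable discipline of bounded tree-width, an exact predictor can be learned in polynomial time from membership and equivalence queries. If pseudorandom generators of polynomial stretch exist in NC⁰, then no discipline of unbounded tree-width has such a learner, however slowly its width grows. If Goldreich's generator is secure on random hypergraphs, the best exponent for a definable discipline of tree-width $k$ lies between $k^{\Omega(1)}$ and $O(k)$.

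For FIFO delivery restricted by a finite automaton, the boundary is decidable in polynomial time. There it is also, unconditionally, the boundary for learning by tests alone when callin sequences of fixed length distinguish the control states. On one side polynomial time suffices, and on the other no algorithm exists.

## 1 Introduction

A client drives an event-driven framework through callins, and the framework replies through callbacks. Radhakrishna et al. [24] describe the resulting protocols as *callback typestates*. Their tool DroidStar infers them with Angluin's L\* algorithm [2], and answers equivalence queries by testing under a *distinguisher bound*.

The method needs a finite-state protocol. As they point out, a common pattern violates this: $n$ requests produce exactly $n$ responses. They therefore impose a *learning purpose* [1] that allows at most one pending request. This hides all behavior that arises when requests overlap. We ask how far the restriction can be relaxed, by any algorithm.

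**Schedules.** A schedule records the order of events and which request each callback answers. It defines a graph: a path through the events, plus an edge from each request to its callback. A discipline is a prefix-closed set of schedules. It expresses both the framework's delivery policy and the restrictions on the client. Queues, stacks, priorities and finite-state purposes are all definable in monadic second-order logic (MSO).

**Results.** We consider deterministic typestates in which each request posts one message. The learner chooses schedules from a fixed discipline, and the alphabets count toward the size of the target. Our main result, Theorem 9, is the following.

> Assume that pseudorandom generators of polynomial stretch exist in NC⁰. Then an MSO-definable discipline admits polynomial-time learning from membership and equivalence queries if and only if it has bounded tree-width.

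The algorithm needs no cryptographic assumption and allows unboundedly many pending requests. Its hypotheses are weighted tree automata. The lower bound needs no definability and covers every efficiently evaluable kind of hypothesis. If Goldreich's generator is secure on random hypergraphs, tree-width also determines the exponent of the running time up to a polynomial (Theorem 10).

For a FIFO event loop with a finite-state purpose, bounded tree-width amounts to a simple condition on the purpose, which we call *tameness*. Section 6 proves the following classification. The distinguisher bound is fixed, and refers to sequences of callins that may be appended to any test.

| Besides tests, the learner has | Tame purpose | Any other purpose |
|---|---|---|
| equivalence queries | polynomial time | not polynomial time, under the assumption above |
| a distinguisher bound | polynomial time | no algorithm, unconditionally |
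| both | polynomial time | polynomial time |

**Approach.** The upper bound combines known tools: decompositions of words with matching edges, and the learning of weighted tree automata. The main work is the lower bound. A schedule of width $k$ may be enormously long compared with $k$, so we cannot embed computations that grow with the security parameter. Instead we fix one schedule and let the alphabet grow. A grid minor lets a small typestate force the client to repeat a few values in any prescribed order. We then show that a constant number of such reads suffices to compute a function whose entire table is pseudorandom.

**Contributions.** We give (a) a conditional dichotomy for all definable disciplines, (b) conditional bounds on the exponent in terms of tree-width, and (c) an unconditional classification of the finite-state FIFO purposes under which tests and a distinguisher bound suffice.

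## 2 Illustrative Example

Consider a spell-checking service with several request callins and plain callins such as `setLocale`. A response may depend on the request, on the state when it was made, and on the state when it is delivered. Write $\mathsf r$ for a request and $\mathsf c$ for a callback.

**Restrictions we can afford.** With at most $k$ pending requests, at most $k+1$ edges cross any point in time, so the tree-width is at most $k+1$. But the number of pending requests need not be bounded. If callbacks arrive last-in first-out, the graph is outerplanar and has tree-width at most 2.

Suppose instead that delivery is FIFO, and that the client submits a batch of any size and drains it before submitting another. Each batch is contained in a subdivided ladder with one extra edge, so the tree-width is at most 3. All these disciplines have polynomial-time learners.

**Restrictions we cannot afford.** A FIFO client that keeps a window of $g$ requests open produces
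$$\mathsf r^g(\mathsf{cr})^{g^2}\mathsf c^g. \tag{1}$$
Contract the $i$-th pair $\mathsf{cr}$ to a vertex $v_i$. Then $v_i$ is adjacent to $v_{i+1}$ and $v_{i+g}$, so the graph has a $g\times g$ grid minor. Windows of arbitrary size therefore give unbounded tree-width.

A client that backs off, following $\mathsf r^*(\mathsf{ccr})^*$, looks more harmless. Its queue halves on each turn, so a schedule of length $m$ passes data through the queue only $O(\log m)$ times. Section 6 shows that this purpose is still on the hard side.

## 3 The Learning Problem with Pending Requests

### 3.1 Definitions and Problem Statement

**Schedules.** Fix a finite set $K$ of *kinds* of callins. Some are *request* kinds and the rest are *plain*. A *schedule* $S$ is a sequence of events $1,\dots,m$, each either a callin of some kind or a callback. Every callback has a *cause*, which is an earlier request, and different callbacks have different causes. A request is *pending* until its callback occurs.

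The graph of $S$ joins consecutive events, and joins each callback to its cause. Its tree-width is $\mathrm{tw}(S)$. A *unit* is a callin together with its callback, if it has one. Contracting the units gives a graph $\hat S$ with
$$\mathrm{tw}(\hat S)\le \mathrm{tw}(S)\le 2\,\mathrm{tw}(\hat S)+1.$$

A *discipline* $\mathcal D$ is a prefix-closed set of schedules. Its tree-width is the supremum of theirs. It is *definable* if it is the set of schedules satisfying an MSO sentence over the successor relation, the cause relation and the kinds.

**Typestates.** A *typestate* $A$ has $n$ control states $Q$, an initial state, and finite sets of callins $\Sigma_i$, outputs $\Sigma_o$ and messages $\Gamma$. Each callin has a kind. Transition and output functions are defined on $Q\times(\Sigma_i\sqcup\Gamma)$. For each state $q$ and request callin $a$ there is a message $\mathsf{post}(q,a)$. The size of $A$ is $|A|=n+|\Sigma_i|+|\Sigma_o|+|\Gamma|$.

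A *test* is a schedule in which every callin event is labelled by a callin of its kind. It is a *$\mathcal D$-test* if its schedule lies in $\mathcal D$. At a callin event, $A$ reads the label and, for a request, posts a message. At a callback, $A$ reads the message posted by the cause. Every event changes the state and produces an output. We write $A(w)$ for the last output on a nonempty test $w$.

States and messages are hidden. Errors are modelled by an error output and a sink state. Without request kinds we recover Mealy machines, and hence the synchronous closures of [24], with *wait* as a plain callin.

**Problem statement.** The discipline is fixed, and the learner is given $\Sigma_i$ and $\Sigma_o$. It may ask two kinds of query.

- A *membership query* returns $A(w)$ for a chosen $\mathcal D$-test $w$.
- An *equivalence query* submits a hypothesis $h$. It returns a $\mathcal D$-test with $h(w)\ne A(w)$, or reports that none exists.

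Hypotheses may use any representation for which $h(w)$ is computable in time polynomial in $|h|+|w|$. A *polynomial learner* is a deterministic algorithm that ends with a hypothesis correct on all $\mathcal D$-tests. At every moment, the time it has used must be polynomial in $|A|$ and in the length $m$ of the longest counterexample so far.

### 3.2 Assumptions and Tools

There are only exponentially many typestates of each size. With unlimited time, the halving algorithm therefore needs only polynomially many queries. The obstacle is computational, and our lower bounds for this problem use one of two assumptions.

**Assumption 1: Local generators exist.** For some constants $c$ and $\eta>0$ there are maps $\{0,1\}^N\to\{0,1\}^{\lceil N^{1+\eta}\rceil}$ in which each output bit depends on at most $c$ input bits, and whose output on a uniform seed cannot be distinguished from uniform with non-negligible advantage by polynomial-size circuits.

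This is a standard assumption; see, for example, [16]. Only Lemma 8 and Theorem 10 use the following more specific one [12, 4].

**Assumption 2: Goldreich's generator is secure on random hypergraphs.** There is a predicate $\chi:\{0,1\}^c\to\{0,1\}$, with $c\ge2$, for which the following holds. Let $E$ be a list of $M^2$ independent uniform $c$-tuples of distinct elements of $[M]$, and put
$$G_E(s)=\big(\chi(s_{e_1},\dots,s_{e_c})\big)_{e\in E}.$$
For every polynomial $p$, with probability $1-o(1)$ over $E$, no circuit of size $p(M)$ distinguishes $G_E(s)$, for uniform $s$, from uniform with advantage $1/p(M)$.

We also use three published results.

- **Decompositions [6].** For fixed $k$, a tree decomposition of width at most $k$ can be found in linear time if one exists.
- **Composition [19].** Over a finite relational signature there are finitely many MSO types of each quantifier rank. The type of a disjoint union is determined by the types of its parts. The type after a quantifier-free redefinition of the relations is determined by the type before it.
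- **Grids [26, 8].** There is $\delta>0$ such that, for large $k$, every graph of tree-width at least $k$ has a $g\times g$ grid minor with $g\ge k^\delta$.

## 4 Learning under Bounded Tree-Width

We represent tests as terms, show that a typestate acts linearly on terms, and learn the linear representation. Throughout this section $\mathcal D$ is definable.

### 4.1 From Tests to Terms

The following terms are a version of the split decompositions of [9]. Fix $r\ge2$. A *fragment* is a test cut into at most $r$ nonempty consecutive *segments*. An *atom* is a fragment with a single unit, so there are at most $3|\Sigma_i|$ atoms.

An *operation* $\pi$ takes two fragments with prescribed numbers of segments. It interleaves their lists of segments in a prescribed way, preserving the order of each list. It then removes prescribed cuts, leaving at most $r$ segments. There are $2^{O(r)}$ operations. A *term* is built from atoms by operations. Its value is a fragment, or is undefined if the numbers of segments do not fit. We identify a test with the corresponding one-segment fragment.

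A set $X$ of units of a test induces a fragment whose segments are the maximal intervals of events in $X$, provided that there are at most $r$ of them. If two disjoint sets and their union all induce fragments, the third is obtained from the first two by an operation.

**Lemma 1.** *Fix $k$ and let $r=2k+3$. For every nonempty test $w$ of tree-width at most $k$, a term with value $w$ can be computed in polynomial time.*

*Proof.* Let $S$ be the schedule of $w$, and take a rooted tree decomposition of $\hat S$ of width at most $k$. Assign each unit to the highest node whose bag contains it. Let $X_v$ be the set of units assigned within the subtree of $v$. Build $X_v$ by adding, one at a time, the nonempty sets $X_{v'}$ of the children of $v$ and the units assigned to $v$.

Let $X$ be a set formed in this process, and let $u\in X$ and $u'\notin X$ be adjacent units. We claim that one of them is in the bag of $v$. This is clear if $u$ is assigned to $v$. Otherwise $u\in X_{v'}\subseteq X$ for some child $v'$. All bags containing $u$ are in the subtree of $v'$, so $u'$ occurs there. Since $u'\notin X_{v'}$, it also occurs outside that subtree, and hence in the bag of $v$.

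A unit takes part in at most four pairs of consecutive events. So at most $4(k+1)$ such pairs have exactly one event in $X$. A set with $j$ maximal intervals has at least $2j-2$ such pairs, which gives $j\le 2k+3$. ∎

### 4.2 From Typestates to Linear Maps

Fix an output $o$. Let $f_o(t)=1$ if the value of $t$ is a $\mathcal D$-test $w$ with $A(w)=o$, and let $f_o(t)=0$ otherwise.

**Lemma 2.** *For fixed $\mathcal D$ and $r$, there are $D=O(n^{2r})$ and a map $\mu$ from terms to $\mathbb F_2^D$ such that $f_o(t)$ is linear in $\mu(t)$ and, for each operation $\pi$, the vector $\mu(\pi(t,t'))$ is bilinear in $\mu(t)$ and $\mu(t')$.*

*Proof.* Add to the control state a flag recording whether the last output was $o$. View a fragment as a structure with the kinds, the cause relation, the successor relation inside segments, and predicates marking the first and last event of each segment. Its *type* is its MSO type at the quantifier rank of the sentence defining $\mathcal D$. An operation is a disjoint union followed by a quantifier-free redefinition, so it acts on types.

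A *run* of a fragment with $j$ segments is given by states $p_1,\dots,p_j$. We execute the fragment as a test, but overwrite the control state with $p_i$ at the start of segment $i$. Let $q_i$ be the state at the end of that segment. The *summary* of the run consists of the type and the tuple $(p_1,q_1,\dots,p_j,q_j)$. Let $D$ be the number of possible summaries. Let $\mu(t)$ be the indicator vector of the summaries of the value of $t$, or zero if that value is undefined.

Call two summaries $\sigma,\sigma'$ *compatible* for $\pi$ if their numbers of segments fit and, at every removed cut, the end state on the left equals the start state on the right. They then determine a summary $\pi(\sigma,\sigma')$.

No message passes between the two arguments of an operation. Hence runs of the result correspond bijectively to pairs of runs of the arguments with compatible summaries. A run of a given fragment is determined by its summary. So each summary of the result arises from exactly one pair, and
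$$\mu(\pi(t,t'))=\sum_{\sigma,\sigma'\text{ compatible}}\mu(t)_\sigma\,\mu(t')_{\sigma'}\;\mathbf e_{\pi(\sigma,\sigma')}.$$

Call a summary *accepting* if it has one segment, its type satisfies the defining sentence, $p_1$ is initial and $q_1$ is flagged. A fragment has at most one accepting summary. Thus $f_o(t)$ is the sum of the accepting coordinates of $\mu(t)$. ∎

### 4.3 Learning the Linear Representation

The next lemma is the learning algorithm for multiplicity tree automata [15, 20]. We include a proof because our queries must be executed as tests, so their length matters.

**Lemma 3.** *Using evaluations of $f=f_o$, we can maintain a hypothesis for $f$ that is corrected at most $D$ times. If the counterexample terms have at most $m$ atoms, every evaluated term has $O(Dm)$ atoms, and the time is polynomial in $D$, $m$ and $|\Sigma_i|$.*

*Proof.* A *context* is a term with one hole $\Box$. We maintain terms $t_1,\dots,t_d$ and contexts $C_1,\dots,C_d$ for which the matrix $H=(f(C_j[t_i]))_{i,j}$ is invertible. By Lemma 2, $f(C[t])$ is linear in $\mu(t)$, so $d\le D$. We start from the zero hypothesis, take its counterexample as $t_1$, and put $C_1=\Box$.

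Let $\rho(t)=(f(C_1[t]),\dots,f(C_d[t]))H^{-1}$. Define $\nu=\rho$ on atoms, and put
$$\nu(\pi(t,t'))=\sum_{i,j}\nu(t)_i\,\nu(t')_j\,\rho(\pi(t_i,t_j)),\qquad h(t)=\sum_i\nu(t)_i\,f(t_i).$$

If $\nu(t)=\rho(t)$, then $h(t)=f(t)$, because $C_1=\Box$. So a counterexample has a minimal subterm on which $\nu\ne\rho$. This subterm has the form $\pi(t,t')$, and some context $C$ in our list satisfies
$$f(C[\pi(t,t')])\ne\sum_{i,j}\rho(t)_i\,\rho(t')_j\,f(C[\pi(t_i,t_j)]).$$
Hence one of two cases holds.

1. $f(C[\pi(t,t')])\ne\sum_i\rho(t)_i f(C[\pi(t_i,t')])$. We add the term $t$ and the context $C[\pi(\Box,t')]$.
2. For some $i$, $f(C[\pi(t_i,t')])\ne\sum_j\rho(t')_j f(C[\pi(t_i,t_j)])$. We add the term $t'$ and the context $C[\pi(t_i,\Box)]$.

In both cases, subtracting a combination of old rows from the new row leaves $(0,\dots,0,1)$. So $H$ stays invertible. Each stored term is a subterm of a counterexample, and each new context has at most $m$ more atoms than an old one. The bounds follow. ∎

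**Theorem 4.** *Every definable discipline of tree-width at most $k$, where $k\ge1$, has a polynomial learner. Up to a factor depending on the discipline, it runs in time $n^{O(k)}\cdot\mathrm{poly}(|\Sigma_i|,|\Sigma_o|,m)$.*

*Proof.* Run Lemma 3 for each output $o$, obtaining hypotheses $h_o$. To evaluate $f_o(t)$, compute the value and the type of $t$, and ask a membership query if the value is a $\mathcal D$-test.

On a test $w$, the combined hypothesis computes the term of Lemma 1. It returns the first $o$ whose $h_o$ is 1 on that term, or a default if there is none. If it errs on a $\mathcal D$-test, then some $h_o$ errs on the term, and we correct it. This happens at most $|\Sigma_o|D$ times, where $D=O(n^{4k+6})$. ∎

## 5 Hardness under Unbounded Tree-Width

In this section $N$ ranges over powers of two and tends to infinity while the schedule stays fixed. We write $X\approx Y$ if every family of circuits of size $N^{O(1)}$ distinguishes $X$ from $Y$ with advantage $o(1)$. Functions on $[N]^d$ are presented as full tables, which have polynomial size. The letter $U$ denotes an independent uniform table.

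### 5.1 From Programs to Typestates

A *program* of length $g$ and width $W$ is an oblivious branching program on variables $z_1,\dots,z_\ell\in[N]$. It makes $g$ reads in a fixed order, reading every variable at least once. It has $W$ states and an arbitrary update table for each step. Its last state determines a bit.

**Lemma 5.** *Let $S$ be a schedule of length $m$ such that $\hat S$ has a $g\times g$ grid minor, and fix a read order of length $g$. There are an alphabet of at most $mN^2$ callins and distinct tests $w_z$, for $z\in[N]^\ell$, with schedule $S$ and the following property. For every program $\Pi$ of width $W$ with that read order, some typestate $A$ of size $O(mN^2W)$ satisfies $A(w_z)=\Pi(z)$ for all $z$, and $A(w)=0$ on every other test.*

*Proof.* Let $B_{ab}$, for $a,b\in[g]$, be the branch sets of the minor. For each $a$, choose the callin event $e_a$ of a unit in $B_{aa}$. If $e_a$ is the $i$-th earliest of these events, let $v(a)$ be the variable read at step $i$.

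Each unit in $B_{ab}$ *carries* the variables $v(a)$ and $v(b)$. Other units carry nothing. The units carrying a given variable make up a nonempty union of crosses, each consisting of row $a$ and column $a$. Any two crosses meet, so these units form a connected subgraph of $\hat S$.

The callins are the pairs $(j,\xi)$, where $j$ is a callin event of $S$ and $\xi$ assigns values to the variables carried by its unit. The pair has the kind of $j$. The test $w_z$ labels each $j$ with the restriction of $z$. Every request posts a copy of its own label, so at every event the typestate sees the label of the current unit.

The typestate stores the number of events so far, the previous assignment and a state of $\Pi$. At event $i$, on seeing $(j,\xi)$, it does the following.

1. If $i$ is a callin in $S$, it checks that it is reading a callin with $j=i$. Otherwise it checks that it is reading a message and that $j$ is the cause of $i$ in $S$.
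2. It checks that $\xi$ agrees with the previous assignment on their common variables.
3. If $i=e_a$, it feeds $\xi(v(a))$ to $\Pi$.

A failed check, or any event after the $m$-th, leads to a sink. All outputs are 0, except that a successful $m$-th event outputs the result of $\Pi$.

By induction on $i$, the first check forces the schedule to be $S$. Every edge of $\hat S$ comes from two consecutive events. So the second check, together with connectivity, forces each variable to have a single value. The tests of length $m$ that pass are therefore exactly the $w_z$. On $w_z$, the program receives its reads in the correct order. ∎

### 5.2 From Learners to Statistical Tests

**Lemma 6.** *Fix $d$ and $\mathcal D$. Suppose that for each $N$ we have a random typestate $A$ of size $N^{O(1)}$, with outputs $\{0,1\}$ and callins depending only on $N$. Suppose it comes with distinct $\mathcal D$-tests $Z(x)$ of bounded length, for $x\in[N]^d$, and is 0 on all other $\mathcal D$-tests. Put $T(x)=A(Z(x))$, and suppose that $(Z,T)\approx(Z,U)$.*

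*Then for every polynomial learner and all large $N$, some outcome $A$ forces the learner to ask more than $N^d/\log^2N$ queries while receiving only tests $Z(x)$ as counterexamples.*

*Proof.* Let $q=\lfloor N^d/\log^2N\rfloor$. Given a pair $(Z,T)$, simulate the learner as follows.

- Answer a membership query with $T(x)$ if the test is $Z(x)$, and with 0 otherwise.
- If the learner submits or returns a hypothesis with $h(Z(x))=T(x)$ for all $x$, accept.
- Answer any other equivalence query with the first $Z(x)$ on which this fails.
- Reject if the learner stops without acceptance, exceeds its time bound, or asks more than $q$ queries.

A circuit of polynomial size can perform this simulation.

Suppose that the conclusion fails for some $N$. On a genuine pair, the simulation is the beginning of a legal run against $A$. No reason for rejection can arise, so the circuit accepts with probability 1.

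On the other hand, for fixed $Z$, an accepted table is determined by the last hypothesis. That hypothesis is determined by at most $q$ answers, each with at most $N^d+2$ possible values. Hence at most $(N^d+3)^q=2^{o(N^d)}$ tables are accepted, and $(Z,U)$ is accepted with probability $o(1)$. Since $(Z,T)\approx(Z,U)$, the conclusion can fail for only finitely many $N$. ∎

### 5.3 Pseudorandom Programs of Constant Length

We apply the tree construction of Goldreich, Goldwasser and Micali [13] with arity $N$ and constant depth.

**Lemma 7.** *Under Assumption 1, for every $d$ there are a constant $R$ and a random program of width $O(N)$ that reads $x_1,\dots,x_d$ in order $R$ times, and whose table $T$ satisfies $T\approx U$.*

*Proof.* Composing the generator a constant number of times and truncating gives a generator $\{0,1\}^N\to\{0,1\}^{N^2}$ of some constant locality $c$. Split its output into $N$ blocks $G_1(s),\dots,G_N(s)$ of $N$ bits each. For a uniform seed $s$, put
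$$T(x)=\text{bit number }x_1\text{ of }G_{x_2}(G_{x_3}(\cdots G_{x_d}(s)\cdots)).$$
Starting from the root, replace the generator's outputs by uniform strings, one application at a time. There are polynomially many applications, and each replacement costs negligible advantage. So $T\approx U$.

The bit $T(x)$ is the value of a $c$-ary tree of predicates, of depth $d-1$, with seed bits at its leaves. The program makes one pass for each path $(j_2,\dots,j_d)\in[c]^{d-1}$. On reading $x_1$ it sets a pointer $p$ to $x_1$. On reading $x_i$, for $i\ge2$, it records the predicate that computes bit $p$ of $G_{x_i}$, and moves $p$ to the $j_i$-th input of that predicate. At the end of the pass it records $s_p$.

The records take a constant number of bits in total, and they determine $T(x)$. Besides them the program stores only $p\in[N]$. ∎

### 5.4 Shorter Programs

Lemma 7 suffices for the dichotomy, but its length is exponential in $d$. To obtain polynomial length, we make the client supply intermediate values, which the program only checks. The table must stay pseudorandom when these values are public.

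Identify $[N]$ with $\{0,1\}^{\log N}$, and let $c$ be as in Assumption 2. A *formula* is a tree whose gates are arbitrary $[N]$-valued functions of at most $c$ arguments in $[N]$. A *scheme* has *lines* $z_1,\dots,z_\ell$ and some *outputs*. The first $d$ lines are inputs, each later line is a formula in earlier lines, and each output is a formula in the lines. The shapes of the formulas do not depend on $N$, while their gates are drawn from some joint distribution.

On input $x$, let $Z(x)$ list the lines and $T(x)$ the outputs. The scheme is *secure* if $(Z,T)\approx(Z,U)$. Put $d_0=2$ and $d_{j+1}=d_j+\lfloor d_j/2\rfloor$, so that $d_j\ge(4/3)^j$.

**Lemma 8.** *Under Assumption 2 there is a constant $\kappa$ such that, for all $j$ and $q$, some secure scheme has $d_j$ inputs, $q$ outputs, at most $\kappa^{j+1}$ lines, and formulas of depth at most $j+1$.*

*Proof.* For $j=0$, the outputs are independent uniformly random functions of the two inputs.

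For the inductive step, put $d=d_j$, $u=\lfloor d/2\rfloor$ and $M=N^u$. Take independent secure schemes $\mathcal S'$ and $\mathcal S''$ with $d$ inputs, having $(c+3)u$ and $q$ outputs respectively. The new input is $(x,y)\in[N]^{d-u}\times[N]^{2u}$, and the new scheme has three stages.

1. Evaluate $\mathcal S'$ on $y$, padded with a constant if $d$ is odd. Make its outputs into lines, and read them as $c+3$ elements of $[M]$.
2. With $O(u)$ further single-gate lines, select the first $c$ distinct elements $e_1,\dots,e_c$. Use a default tuple if there are too few.
3. Evaluate the lines of $\mathcal S''$ on each of the $c$ inputs $(x,e_i)$, using the same gates each time. Each new output applies $\chi$ bitwise to the $c$ copies of the corresponding output formula of $\mathcal S''$.

The outputs of $\mathcal S''$ do not become lines. The depth is at most $j+2$. There are at most $(c+1)\kappa^{j+1}+O(d)$ lines. Since $d\le\kappa^{j+1}$, this is at most $\kappa^{j+2}$ for a suitable $\kappa$ depending only on $c$.

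It remains to prove security. The table $Z$ is efficiently computable from $(Z',T',Z'')$, so it suffices to show
$$(Z',T',Z'',T)\approx(Z',T',Z'',U).$$
The table $T$ is efficiently computable from $T'$ and $T''$. By induction and independence, we may replace $T''$ and then $T'$ by uniform tables $U''$ and $U'$, including in the computation of $T$.

Now the tuples $(e_1,\dots,e_c)$ for the $M^2$ values of $y$ are independent. A default requires at least four repetitions among $c+3$ samples, which has probability $O(M^{-4})$. Without a default, the tuple is uniform among tuples of distinct elements. So the list $E$ of these tuples is within statistical distance $O(M^{-2})$ of the list in Assumption 2.

Fix $x$, an output and a bit position. As $e$ ranges over $[M]$, the corresponding bits of $U''(x,e)$ form a uniform seed $s$. The corresponding bits of $T(x,\cdot)$ are exactly $G_E(s)$. There are polynomially many such seeds, independent of each other and of $(Z',U',Z'')$.

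Condition on $(Z',U',Z'')$, and apply Assumption 2 with a sufficiently large polynomial $p$. Except with probability $o(1)$ over $E$, replacing the strings $G_E(s)$ one at a time by uniform strings costs total advantage $o(1)$. This replaces $T$ by $U$. Finally, the security of $\mathcal S'$ lets us change $U'$ back to $T'$. ∎

### 5.5 Putting It All Together

**Theorem 9 (Dichotomy).** *Under Assumption 1, no discipline of unbounded tree-width has a polynomial learner. Consequently, under that assumption, a definable discipline has a polynomial learner if and only if its tree-width is bounded.*

*Proof.* Suppose that the tree-width is unbounded and that a learner runs in time $O((|A|+m)^a)$ for an integer $a$. Put $d=3a+1$, and take $R$ from Lemma 7. By the grid theorem, some $S\in\mathcal D$ has a $dR\times dR$ grid minor in $\hat S$. Fix this schedule.

Lemmas 5 and 7 give random typestates of size $O(N^3)$ that satisfy the hypothesis of Lemma 6 with $Z(x)=w_x$. So the learner can be forced to ask more than $N^{3a+1}/\log^2N$ queries while all counterexamples have constant length. This exceeds its time bound $O(N^{3a})$. The converse for definable disciplines is Theorem 4. ∎

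**Theorem 10.** *Under Assumption 2 there are $\varepsilon>0$ and $k_0$ with the following property. If $\mathcal D$ contains a schedule of tree-width $k\ge k_0$, then every polynomial learner for $\mathcal D$ can be forced, on arbitrarily large typestates $A$, to ask $|A|^{k^\varepsilon}$ queries while receiving only counterexamples of constant length.*

*Proof.* Take the scheme of Lemma 8 with $j\ge1$ and one output. Define a program whose variables are all the lines. It checks every non-input line against its formula. If all checks pass, it returns the first bit of the output, and otherwise it returns 0.

There are $2^{O(j)}$ formulas, each with at most $c^{j+1}$ leaves, so the length is $2^{O(j)}$. Depth-first evaluation stores $O(j)$ values, so the width is $N^{O(j)}$. By the polynomial grid theorem, Lemma 5 applies to the given schedule for some $j=\Theta(\log k)$. For large $N$ it gives typestates with $N\le|A|\le N^{O(j)}$.

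These typestates vanish outside the tests $w_{Z(x)}$, and the scheme is secure. Lemma 6 therefore forces more than
$$N^{d_j}/\log^2N\ \ge\ |A|^{\Omega(d_j/j)}$$
queries. Since $d_j\ge(4/3)^j$, the exponent is $k^{\Omega(1)}$. ∎

*Remark.* In these hard typestates a message is just a copy of its request. They also vanish on every test outside $\mathcal D$, so allowing such tests would not help the learner.

For the natural relaxation of the purpose used in [24], the exponent is linear in the number of pending requests.

**Corollary 11.** *Under Assumption 1, consider FIFO delivery with at most $k$ pending requests, for fixed $k\ge1$. Every polynomial learner can be forced, for all large $N$, to ask more than $N^k/\log^2N$ queries on a typestate with $N$ request callins and $O(N^2)$ states.*

*Proof.* Use Lemma 7 with $d=k$ and the schedule $\mathsf r^k(\mathsf{cr})^{k(R-1)}\mathsf c^k$. Each request posts its own label. The typestate checks the pattern of events, and checks that each request after the first $k$ repeats the message just delivered. The callbacks then deliver $x_1,\dots,x_k$ in order $R$ times, and the typestate feeds them to the program. It outputs the program's result at the last event if all checks pass, and 0 everywhere else. Apply Lemma 6. ∎

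On these typestates, L\* applied to the full configurations uses $N^{2k+O(1)}$ queries for counterexamples of bounded length.

## 6 Learning Purposes for FIFO Event Loops

In a *FIFO schedule*, the $i$-th callback is caused by the $i$-th request. A *purpose* $P$ is a partial deterministic automaton over $K\cup\{\mathsf c\}$. The discipline $\mathrm{FIFO}(P)$ consists of the FIFO schedules that $P$ can read. It is definable: FIFO order says that every request preceding the cause of a callback is answered before that callback.

### 6.1 Tame Purposes

A state of $P$ is *crowded* if schedules in $\mathrm{FIFO}(P)$ reach it with arbitrarily many pending requests. It is *mixed* if it lies on a closed walk containing both a request and a callback. The purpose is *tame* if no state is both crowded and mixed.

Tameness is decidable in polynomial time. Mixed states are found from the strongly connected components. For crowded states, regard the number of pending requests as a stack height. An automaton for the reachable configurations of a pushdown system is computable in polynomial time [11], and we test it for finiteness at each state of $P$.

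**Lemma 12.** *If $P$ is tame, there is a constant $r$ such that the units of every schedule in $\mathrm{FIFO}(P)$ have an ordering in which each initial set occupies at most $r$ intervals. In particular, the tree-width is bounded.*

*Proof.* Let $b$ bound the number of pending requests at mixed states. Cut the schedule into at most $2|P|$ *phases*: the maximal intervals read inside one strongly connected component, and the single events that change component. If a phase contains both a request and a callback, all its states are mixed. So at most $b$ requests are pending throughout it.

Give the unit of the $i$-th request rank $i$. The rank of a plain callin is the number of earlier callbacks if its phase has no request, and the number of earlier requests otherwise. Order the units by rank. Within a rank, put the request first and then the plain callins in time order. Let $X$ be an initial set.

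In a phase without requests, or without callbacks, this order agrees with time. So $X$ meets the phase in a prefix.

In any other phase, the order agrees with time on the callins. Split the phase just before its first callin outside $X$, or at its end if there is none. Before the split, each event outside $X$ is a callback whose cause was pending at the start of the phase. After the split, each event in $X$ is a callback whose cause was pending at the split. There are at most $b$ events of each sort, so $X$ meets the phase in at most $2b+1$ intervals.

Take $r=2|P|(2b+1)$. At most $2r$ edges of $\hat S$ leave any initial set. This bounds the cut-width, and hence the tree-width. ∎

A FIFO schedule $S$ *contains* $S_0$ if some requests of $S$, together with their callbacks, occur in the same order as the events of $S_0$. Kinds are ignored.

**Lemma 13.** *Suppose that $P$ is not tame. Let $S_0$ be any FIFO schedule that has no plain callins and answers all its requests. Then some schedule in $\mathrm{FIFO}(P)$ contains $S_0$. In particular, the tree-width is unbounded.*

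*Proof.* Take a crowded state $p$ and a closed walk $v$ at $p$ with $\alpha\ge1$ requests and $\beta\ge1$ callbacks. Put
$$\varphi(x)=\frac{1+\alpha x}{\beta},\qquad I=\{x>0:\varphi(x)>x\}.$$
The set $I$ is a nonempty open interval. Since $\varphi$ is strictly increasing, $\varphi(I)\subseteq I$.

We first represent request $a$ of $S_0$ by a point $x_a\in I$, and its callback by $\varphi(x_a)$, so that all points are distinct and correctly ordered. Suppose that this is done for the requests before $a$. Their points cut $I$ into nonempty open intervals. Choose $x_a$ in the interval where request $a$ belongs. Then $x_a$ exceeds all earlier $x_b$, so $\varphi(x_a)$ exceeds all points chosen so far. This is where FIFO order puts callback $a$.

Choose $z\in I$ above all these points. Take a schedule reaching $p$ with a large number $L$ of pending requests, and append $\lfloor Lz\rfloor$ copies of $v$. During copy $j$, the number of pending requests is $L+(\alpha-\beta)j+O(1)$. This is positive for large $L$, because $1+(\alpha-\beta)z>0$. So the result lies in $\mathrm{FIFO}(P)$.

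A request made in copy $j$ is due in copy $(L+\alpha j)/\beta+O(1)$. For each $a$, select the first request of copy $\lceil Lx_a\rceil$. It is answered in copy $L\varphi(x_a)+O(1)$. For large $L$, the selected events are therefore ordered as in $S_0$.

The graph of $S_0$ is then a minor of the graph of this schedule. Taking $S_0$ from (1) gives arbitrarily large grid minors. ∎

### 6.2 Learning with a Distinguisher Bound

A typestate has *distinguisher bound* $B$ if any two control states give different output sequences on some word of at most $B$ callins. This adapts the bound of [24]. We exclude deliveries from these words because a suitable message need not be pending. In this subsection the learner knows $B$, and may append up to $B$ callins to any $\mathcal D$-test, even if this leaves $\mathcal D$.

**Proposition 14.** *Fix $B$. Under every discipline, typestates with distinguisher bound $B$ can be learned in polynomial time from tests and equivalence queries, with typestates as hypotheses.*

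*Proof.* The outputs on all appended words of at most $B$ callins identify the state reached by a test. Use them as the name of that state. Name a message by the state and request that posted it. With these names the target is a table of at most $n(n+1)|\Sigma_i|$ entries, each giving an output and a next state.

Identify the initial state, and maintain a partial table all of whose entries are correct. Call a test *new* if running the partial table on it meets a missing entry. Given a new $\mathcal D$-test, cut it just after the first such event. The partial table tells us which entry is in use, and we fill it by observing the output and identifying the next state.

For an equivalence query, complete the table arbitrarily. Every counterexample is new, so each one fills an entry. ∎

Whether the equivalence queries can be removed depends exactly on tameness.

**Theorem 15.** *For every purpose $P$, the following are equivalent.*

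1. *$P$ is tame.*
2. *$\mathrm{FIFO}(P)$ has bounded tree-width.*
3. *For each fixed $B$, typestates with distinguisher bound $B$ can be learned on $\mathrm{FIFO}(P)$ from tests alone, in time polynomial in $|A|$.*
4. *Some terminating algorithm learns every typestate with distinguisher bound 1 on $\mathrm{FIFO}(P)$ from tests alone.*

*Under Assumption 1, they are also equivalent to the existence of a polynomial learner for $\mathrm{FIFO}(P)$.*

*Proof.* Lemmas 12 and 13 give (1)⇔(2), and Theorem 9 gives the last sentence. Clearly (3)⇒(4).

*(1)⇒(3).* We follow Proposition 14, but find new tests ourselves. Turn the partial table into a known typestate by sending every missing entry to a sink. Let it output 1 when it enters or stays in the sink, and 0 otherwise. The new tests are those with output 1. Apply the construction of Lemma 2 to this typestate, with $o=1$ and with $r$ from Lemma 12.

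By Lemma 12, every nonempty test in $\mathrm{FIFO}(P)$ is the value of a term that adds one atom at a time. Form a graph on the $D$ summaries, with an edge from $\sigma$ to $\pi(\sigma,\sigma')$ whenever $\sigma'$ is a compatible summary of an atom. A new test exists in $\mathrm{FIFO}(P)$ if and only if an accepting summary is reachable from a summary of an atom.

Breadth-first search decides this in polynomial time, and returns a new test with at most $D$ units if there is one. When none remains, every completion of the table is correct on $\mathrm{FIFO}(P)$.

*(4)⇒(1).* Suppose that $P$ is not tame. We use the learner to decide halting for queue machines. Such a machine $\mathcal M$ starts with an empty queue. Each non-halting state either enqueues a fixed letter, or dequeues a letter and branches on it. The machine is stuck if it dequeues from an empty queue. We may assume that it enters its halting state only by a dequeue. Whether it reaches that state is undecidable.

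For $\theta\in\{0,1\}$, define a typestate $A_\theta$ whose states are those of $\mathcal M$ and a sink.

- Every kind has a callin `skip`. It leaves the state unchanged and, if it is a request, posts a blank. Delivering a blank also leaves the state unchanged.
- Every request kind has a callin `step`. In an enqueuing state it posts the letter and advances $\mathcal M$. Elsewhere it posts a blank and leads to the sink.
- Delivering a letter advances $\mathcal M$ in a dequeuing state, and leads to the sink elsewhere.
- Callins output the current state. Callbacks output 0, except that delivering a letter that takes $\mathcal M$ to its halting state outputs $\theta$.

Both typestates have distinguisher bound 1. On any FIFO test, until the sink is entered, the state and the pending letters form a configuration reached by $\mathcal M$. So if a FIFO test separates $A_0$ from $A_1$, then $\mathcal M$ halts.

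Conversely, suppose that $\mathcal M$ halts. Its queue operations, followed by callbacks that empty the queue, form a FIFO schedule. By Lemma 13, some schedule in $\mathrm{FIFO}(P)$ contains it. Label the selected requests `step` and all other callins `skip`, and stop at the halting dequeue. This test lies in $\mathrm{FIFO}(P)$ and separates $A_0$ from $A_1$.

Now run the learner on $A_0$ until it terminates. If one of its tests separates $A_0$ from $A_1$, then $\mathcal M$ halts. Otherwise the learner behaves identically on $A_1$, so its hypothesis is correct for both. They then agree on $\mathrm{FIFO}(P)$, and $\mathcal M$ does not halt. This decides halting, a contradiction. ∎

## 7 Related Work

The question comes from Radhakrishna et al. [24], who use the learning purposes of Aarts and Vaandrager [1] to keep request–response protocols regular. Proposition 14 is a direct adaptation of their use of distinguishers. Bollig et al. [7] learn communicating automata under channel bounds. Mathew, Penelle and Sreejith [22] learn deterministic one-counter automata in polynomial time from membership and minimal equivalence queries. Their counter operations are hidden while our schedules are visible, so the results are incomparable. These works treat particular storage restrictions. We know of no earlier dichotomy for query learning over all definable ones.

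Madhusudan and Parlato [18] showed that bounded tree-width explains many decidability results for automata with stacks and queues. Split-width [9] gives a related decomposition. Theorem 4 joins these ideas to the tree-automaton learners of Habrard and Oncina [15] and Marušić and Worrell [20].

Kearns and Valiant [17] proved cryptographic hardness for learning automata from examples, and Angluin and Kharitonov [3] proved it for several classes with membership queries. Simulating a computation on repeated copies of an input goes back to Pitt and Warmuth [23]. Daniely and Vardi [10] use local generators for hardness of learning from random examples. Applebaum and Raykov [5] build pseudorandom functions from Goldreich's generator, including on explicit expanders. Lemma 8 needs only random hypergraphs, because it generates the hypergraph recursively and makes it public.

Using grid minors to prove hardness for every class of unbounded width follows Grohe's theorem on constraint satisfaction [14], whose quantitative counterpart is due to Marx [21]. The placement of points in Lemma 13 is related to Roberts's representation of proper interval graphs by unit intervals [25].

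## 8 Conclusion

For definable disciplines, and assuming local pseudorandom generators, bounded tree-width characterizes efficient learning of request–response typestates. For finite-state FIFO purposes, the same condition is easy to check, and it unconditionally characterizes learning from tests under a distinguisher bound.

Three questions remain. Theorem 4 returns a predictor, and we do not know when a small typestate can be returned without a distinguisher bound. Our cryptographic lower bounds use growing alphabets, and the boundary for a fixed alphabet may differ. Finally, Theorems 4 and 10 leave a gap between the exponents $k^\varepsilon$ and $O(k)$.

## References

1. F. Aarts and F. Vaandrager. Learning I/O automata. CONCUR 2010.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
3. D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 1995.
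4. B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC 2016.
5. B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. TCC 2016-B.
6. H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Computing*, 1996.
7. B. Bollig, J.-P. Katoen, C. Kern and M. Leucker. Learning communicating automata from MSCs. *IEEE Trans. Software Engineering*, 2010.
8. C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *JACM*, 2016.
9. A. Cyriac, P. Gastin and K. Narayan Kumar. MSO decidability of multi-pushdown systems via split-width. CONCUR 2012.
10. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT 2021. arXiv:2101.08303.
11. J. Esparza, D. Hansel, P. Rossmanith and S. Schwoon. Efficient algorithms for model checking pushdown systems. CAV 2000.
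12. O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.
13. O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *JACM*, 1986.
14. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM*, 2007.
15. A. Habrard and J. Oncina. Learning multiplicity tree automata. ICGI 2006.
16. A. Jain, H. Lin and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021. arXiv:2008.09317.
17. M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
18. P. Madhusudan and G. Parlato. The tree width of auxiliary storage. POPL 2011.
19. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic*, 2004.
20. I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *JMLR*, 2015. arXiv:1405.0514.
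21. D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.
22. P. Mathew, V. Penelle and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525, 2025.
23. L. Pitt and M. Warmuth. Prediction-preserving reducibility. *JCSS*, 1990.
24. A. Radhakrishna, N. V. Lewchenko, S. Meier, S. Mover, K. C. Sripada, D. Zufferey, B.-Y. E. Chang and P. Černý. DroidStar: Callback typestates for Android classes. ICSE 2018. arXiv:1701.07842.
25. F. S. Roberts. Indifference graphs. In *Proof Techniques in Graph Theory*, 1969.
26. N. Robertson and P. Seymour. Graph minors V: Excluding a planar graph. *J. Combinatorial Theory B*, 1986.
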